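# Tukey and Scheffé bounds for high-dimensional mean vectors with unequal, non-spiked covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study simultaneous inference on linear combinations of the mean vectors of $g$ independent, possibly non-normal populations with unequal covariance matrices and arbitrarily unbalanced samples. We assume that $g$ is fixed, the sample sizes diverge, one-dimensional projections have bounded kurtosis, and no covariance matrix has a dominant eigenvalue. The dimension may grow at any rate. Each combination is studentized by its own variance. For the family of all linear combinations, the worst-case asymptotic critical value at any level $\alpha<1/2$ lies between 1 and 1.05 times the corresponding quantile of the largest eigenvalue of a $g\times g$ Gaussian orthogonal ensemble. This holds for every $g$. For all pairwise differences the worst case is found exactly: it occurs when the sample means have equal covariance matrices. A largest-root procedure for all contrasts, with a sharp critical value under a larger standardization, is also given.

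**Keywords** High-dimensional inference · Behrens–Fisher problem · Multiple comparisons · Least favourable configuration · Gaussian comparison inequalities

## 1 Introduction

Let $\mathbf X_{ik}\in\mathbb R^p$, $k=1,\ldots,n_i$, $i=1,\ldots,g$, be $g\ge2$ independent random samples with means $\boldsymbol\mu_i$ and covariance matrices $\boldsymbol\Sigma_i\ne\mathbf 0$. For $\mathbf c\in\mathbb R^g$, write $\boldsymbol\mu_{\mathbf c}=\sum_ic_i\boldsymbol\mu_i$. We seek tests of $H_{\mathbf c}:\boldsymbol\mu_{\mathbf c}=\mathbf 0$, and confidence regions for $\boldsymbol\mu_{\mathbf c}$, that are valid simultaneously over a family of vectors $\mathbf c$. The one-sample, two-sample and MANOVA hypotheses are all intersections of such hypotheses.

For $p=1$ under normality, the classical theory needs only two tables. Scheffé's (1953) covers all linear combinations or all contrasts. Tukey's covers all pairs, and Hayter (1984) proved that it remains valid for unequal sample sizes. For fixed $p$ and a common covariance matrix, Roy and Bose (1953) extended the first method. Seo et al. (1994) extended the second and proved it conservative for three mean vectors. See Seo and Nishiyama (2006) for four, and Nishiyama et al. (2014) for a review.

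When $p$ exceeds the sample sizes, inference is usually based on Euclidean norms (Dempster 1958; Bai and Saranadasa 1996; Chen and Qin 2010). Ahmad (2019a) builds one-, two- and multi-sample tests from a single collection of U-statistics. He observes that their null covariance structure depends on only $g(g+1)/2$ traces $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$. Procedures for finitely many comparisons under unequal covariances are given by Ahmad (2019b) and Hyodo et al. (2021). We know of no result that determines how large the familywise error can become as these traces vary, or of a near-sharp covariance-free critical value for all linear combinations.

We address both questions in the regime where the individual statistics are asymptotically normal. We read Ahmad's traces as the variance profile of a $g\times g$ Gaussian matrix, and use the fact that this profile is positive semidefinite. Proportional covariances correspond to the Gaussian orthogonal ensemble (GOE). There are two main results.

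- For all linear combinations, no pattern of heteroscedasticity or imbalance raises the GOE critical value by as much as 5%, whatever the number of groups (Theorem 5).
- For all pairs, the balanced homoscedastic design is exactly least favourable, at every level (Theorem 8).

The first proof uses a change of variables due to van Handel (2017), together with a new correlation inequality for it. The second, like Hayter's, differentiates the coverage probability with respect to the variances.

Section 2 introduces the statistics and their joint limit. Section 3 gives the bounds and Sect. 4 some examples. Proofs are collected in the Appendix.

## 2 The statistics and their joint limit

### 2.1 Construction

Let $\overline{\mathbf X}_i$ and $\widehat{\boldsymbol\Sigma}_i$ be the sample mean and the unbiased sample covariance matrix, with $n_i\ge4$. Put $\overline{\mathbf X}_{\mathbf c}=\sum_ic_i\overline{\mathbf X}_i$ and

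$$a_{ij}=\frac{\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)}{n_in_j},\qquad v_i=\sqrt{a_{ii}},\qquad \sigma^2(\mathbf c)=\sum_{i,j}a_{ij}c_i^2c_j^2. \tag{1}$$

Thus $\sigma(\mathbf c)$ is the Frobenius norm of $\operatorname{Cov}(\overline{\mathbf X}_{\mathbf c})$. The matrix $\mathbf A=(a_{ij})$ belongs to the class $\mathcal A$ of symmetric positive semidefinite matrices with nonnegative entries and positive diagonal.

For $i\ne j$, estimate $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$ by $\operatorname{tr}(\widehat{\boldsymbol\Sigma}_i\widehat{\boldsymbol\Sigma}_j)$. Estimate $\operatorname{tr}(\boldsymbol\Sigma_i^2)$ by the average of $\{(\mathbf X_{ik}-\mathbf X_{ir})'(\mathbf X_{il}-\mathbf X_{is})\}^2/4$ over distinct $k,r,l,s$, as in Ahmad (2019a, Remark 19). This gives $\widehat a_{ij}$, $\widehat v_i$ and $\widehat\sigma(\mathbf c)$. For $\mathbf c\ne\mathbf 0$ and $\boldsymbol\theta\in\mathbb R^p$, define

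$$Z(\mathbf c,\boldsymbol\theta)=\frac{\|\overline{\mathbf X}_{\mathbf c}-\boldsymbol\theta\|^2-\sum_ic_i^2\operatorname{tr}(\widehat{\boldsymbol\Sigma}_i)/n_i}{\sqrt2\,\widehat\sigma(\mathbf c)}, \tag{2}$$

with $Z=0$ if the denominator vanishes. Let $\mathbf e_i$ denote the coordinate vectors. Then $Z(\mathbf e_i-\mathbf e_j,\mathbf 0)$ is a studentized Chen–Qin statistic.

Given a critical value $t$, the confidence region for $\boldsymbol\mu_{\mathbf c}$ is $\{\boldsymbol\theta:Z(\mathbf c,\boldsymbol\theta)\le t\}$. We reject $H_{\mathbf c}$ when this region excludes $\mathbf 0$. Simultaneous coverage then implies control of the familywise error rate, whichever hypotheses are true.

Write $\mathbf Y_{ik}=\mathbf X_{ik}-\boldsymbol\mu_i$. At $\boldsymbol\theta=\boldsymbol\mu_{\mathbf c}$, the numerator of (2) equals $\mathbf c'\mathbf U\mathbf c$, where

$$U_{ii}=\frac1{n_i(n_i-1)}\sum_{k\ne r}\mathbf Y_{ik}'\mathbf Y_{ir},\qquad U_{ij}=\overline{\mathbf Y}_i'\overline{\mathbf Y}_j\quad(i\ne j).$$

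Coverage therefore does not depend on the means.

### 2.2 The Gaussian matrix limit

We consider any sequence of models with $g$ fixed that satisfies the following conditions.

**Assumption 1** There is a constant $\gamma$ such that $E(\mathbf b'\mathbf Y_{i1})^4\le\gamma(\mathbf b'\boldsymbol\Sigma_i\mathbf b)^2$ for all $\mathbf b\in\mathbb R^p$ and all $i$.

**Assumption 2** $\operatorname{tr}(\boldsymbol\Sigma_i^4)/[\operatorname{tr}(\boldsymbol\Sigma_i^2)]^2\to0$ for all $i$.

**Assumption 3** $\min_in_i\to\infty$.

Assumption 2 excludes dominant eigenvalues and forces $p\to\infty$. Nothing is required of $p/n_i$, of $n_i/n_j$, or of the relation between different $\boldsymbol\Sigma_i$.

For $\mathbf A\in\mathcal A$, let $\mathbf W$ be a symmetric matrix whose entries on and above the diagonal are independent, with $W_{ii}\sim N(0,a_{ii})$ and $W_{ij}\sim N(0,a_{ij}/2)$. Then

$$\operatorname{Cov}(\mathbf c'\mathbf W\mathbf c,\mathbf d'\mathbf W\mathbf d)=\sum_{i,j}a_{ij}c_id_ic_jd_j. \tag{3}$$

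For a nonempty family $\mathcal C\subset\mathbb R^g\setminus\{\mathbf 0\}$, put

$$\xi(\mathbf c)=\frac{\mathbf c'\mathbf W\mathbf c}{\sigma(\mathbf c)},\qquad M(\mathcal C;\mathbf A)=\sup_{\mathbf c\in\mathcal C}\xi(\mathbf c).$$

Each $\xi(\mathbf c)$ is standard normal. The next theorem is proved in Appendix B.1.

**Theorem 4** *Under Assumptions 1–3, for every family $\mathcal C$,*

$$\sup_t\Big|P\Big\{\sup_{\mathbf c\in\mathcal C}Z(\mathbf c,\boldsymbol\mu_{\mathbf c})\le t\Big\}-P\{M(\mathcal C;\mathbf A)\le t\}\Big|\to0 .$$

*The same holds with $\widehat\sigma(\mathbf c)$ and $\sigma(\mathbf c)$ replaced by $\sum_ic_i^2\widehat v_i$ and $\sum_ic_i^2v_i$. In both cases the Gaussian supremum has a continuous distribution.*

When $\mathbf A=\mathbf J$, the matrix of ones, $\mathbf W$ is a GOE matrix, which we denote by $\mathbf G$. This is the familiar limit of a centred and scaled Wishart matrix with many degrees of freedom (see, e.g., Bubeck et al. 2016). Let $t_\alpha(\mathcal C)$ be the upper $\alpha$-point of $M(\mathcal C;\mathbf J)$, and $\ell_{g,\alpha}$ that of $\lambda_{\max}(\mathbf G)$. Neither involves a model parameter.

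## 3 Simultaneous inference

### 3.1 All linear combinations

Call $\mathcal C$ *scale-free* if it is closed under multiplying the coordinates by arbitrary positive numbers. The main example is $\mathbb R^g\setminus\{\mathbf 0\}$, for which $t_\alpha(\mathcal C)=\ell_{g,\alpha}$. Others are the combinations involving at most $k$ groups, and those with prescribed signs. The following theorem is proved in Appendix B.2.

**Theorem 5** *Let $\mathcal C$ be scale-free and $0<\alpha<1/2$. For every $g$ and every $\mathbf A\in\mathcal A$,*

$$P\big\{M(\mathcal C;\mathbf A)>\sqrt{11/10}\;t_\alpha(\mathcal C)\big\}\le\alpha .$$

*If $\mathbf A$ has rank one, then $P\{M(\mathcal C;\mathbf A)>t_\alpha(\mathcal C)\}=\alpha$.*

Here $\sqrt{11/10}<1.05$. Also, the matrix $\mathbf A$ in (1) has rank one exactly when the $\boldsymbol\Sigma_i$ are proportional. Theorem 4 therefore gives the following.

**Corollary 6** *Under Assumptions 1–3, for $0<\alpha<1/2$,*

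$$\liminf P\{Z(\mathbf c,\boldsymbol\mu_{\mathbf c})\le1.05\,\ell_{g,\alpha}\ \text{for all }\mathbf c\ne\mathbf 0\}\ge1-\alpha .$$

*With any factor smaller than 1 in place of 1.05, this fails for proportional covariance matrices, whatever the ratios of the sample sizes.*

In particular, the combination $\mathbf c$ may be chosen after looking at the data.

**Remark 7** Applying Scheffé's argument to the $g(g+1)/2$ distinct entries of $\mathbf W$ gives a critical value of order $g$, whereas $\ell_{g,\alpha}\sim\sqrt{2g}$. Van Handel's inequality, Lemma 16(i) below, gives $EM\le\sqrt{2g}$ by the Sudakov–Fernique inequality. Gaussian concentration then yields the valid critical value $\sqrt{2g}+\sqrt{2\log(1/\alpha)}$. So the best factor in Corollary 6 tends to 1 as $g\to\infty$. That critical value is much too large for small $g$, as Sect. 4 shows.

**Power** Along any nonrandom sequence of vectors $\mathbf c$, the numerator of $Z(\mathbf c,\mathbf 0)$ is

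$$\|\boldsymbol\mu_{\mathbf c}\|^2+2\boldsymbol\mu_{\mathbf c}'(\overline{\mathbf X}_{\mathbf c}-\boldsymbol\mu_{\mathbf c})+\mathbf c'\mathbf U\mathbf c .$$

The middle term has variance at most $4\|\boldsymbol\mu_{\mathbf c}\|^2\sigma(\mathbf c)$, and the last is $O_P(\sigma(\mathbf c))$. Moreover $\widehat\sigma(\mathbf c)/\sigma(\mathbf c)\to1$ in probability (Appendix B.1). Hence $H_{\mathbf c}$ is rejected with probability tending to one whenever $\|\boldsymbol\mu_{\mathbf c}\|^2/\sigma(\mathbf c)\to\infty$.

### 3.2 All pairwise differences

Let $\mathcal P=\{\mathbf e_i-\mathbf e_j:i<j\}$. This family is not scale-free, so imbalance matters even when the covariances are proportional. Write $F(t;\mathbf A)=P\{M(\mathcal P;\mathbf A)\le t\}$. Conditioning on the diagonal of $\mathbf G$ gives

$$F(t;\mathbf J)=E\prod_{i<j}\Phi\Big(\sqrt2\,t-\frac{G_{ii}+G_{jj}}{\sqrt2}\Big),$$

from which $t_\alpha(\mathcal P)$ can be tabulated. The next theorem is proved in Appendix B.3.

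**Theorem 8** *Let $g\ge3$ and $\mathbf A\in\mathcal A$.*

*(i) For every real $t$, $F(t;\mathbf A)\ge F(t;\mathbf J)$, with equality if and only if $\mathbf A$ is a multiple of $\mathbf J$.*

*(ii) For $t\ge0$, $F(t;\mathbf A)\le\Phi(t)^{g-1}$, and this bound is the supremum over $\mathcal A$.*

We have $a_{ii}+a_{jj}-2a_{ij}=\operatorname{tr}\{(\boldsymbol\Sigma_i/n_i-\boldsymbol\Sigma_j/n_j)^2\}$. The equality case in (i) is therefore $\boldsymbol\Sigma_1/n_1=\cdots=\boldsymbol\Sigma_g/n_g$.

**Corollary 9** *Under Assumptions 1–3, for $g\ge3$ and $0<\alpha<1$,*

$$\liminf P\{Z(\mathbf e_i-\mathbf e_j,\boldsymbol\mu_i-\boldsymbol\mu_j)\le t_\alpha(\mathcal P)\ \text{for all }i<j\}\ge1-\alpha .$$

*The probability tends to $1-\alpha$ when the matrices $\boldsymbol\Sigma_i/n_i$ are equal, so no smaller constant is valid.*

**Remark 10** Part (ii) limits how conservative the procedure can be. When all means are equal and $\alpha\le1/2$, its familywise error is asymptotically at least that of $g-1$ independent tests with the same critical value.

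### 3.3 All contrasts: one-way MANOVA

Corollary 6 covers the contrasts, that is, the $\mathbf c$ with $\sum_ic_i=0$. For these, the critical value can be lowered to $\ell_{g-1,\alpha}$ at the cost of a larger standardization. Let $\widetilde Z$ be (2) with $\widehat\sigma(\mathbf c)$ replaced by $\sum_ic_i^2\widehat v_i$. The following is proved in Appendix B.4.

**Theorem 11** *Under Assumptions 1–3, for $0<\alpha<1/2$,*

$$\liminf P\{\widetilde Z(\mathbf c,\boldsymbol\mu_{\mathbf c})\le\ell_{g-1,\alpha}\ \text{for all contrasts }\mathbf c\ne\mathbf 0\}\ge1-\alpha .$$

*The probability tends to $1-\alpha$ when the $\boldsymbol\Sigma_i$ are proportional.*

The maximum of $\widetilde Z(\mathbf c,\mathbf 0)$ over contrasts is the largest root of an eigenvalue problem of order $g-1$. It provides a location-invariant test of $\boldsymbol\mu_1=\cdots=\boldsymbol\mu_g$, and the corresponding eigenvector identifies a contrast responsible for a rejection.

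## 4 Examples

**Two groups.** For $g=2$, $\sqrt2\,\lambda_{\max}(\mathbf G)$ is the sum of a standard normal variable and an independent $\chi_2$ variable. Hence

$$P\{\lambda_{\max}(\mathbf G)>t\}=1-\Phi(\sqrt2\,t)+2^{-1/2}e^{-t^2/2}\Phi(t),$$

and $\ell_{2,0.05}\approx2.30$. By Theorem 5, the worst-case critical value lies between about 2.30 and 2.41. The concentration bound of Remark 7 is about 4.45.

**Strong heterogeneity.** Suppose that the matrices $\boldsymbol\Sigma_i/n_i$ have unit Frobenius norms and mutually orthogonal ranges, so that $\mathbf A=\mathbf I$. If all $|c_i|=1$, then $\sigma(\mathbf c)=\sqrt g$ while $\sum_ic_i^2v_i=g$. The standardization of Theorem 11 can thus be $\sqrt g$ times too large. Corollary 6 avoids this loss.

**Compound symmetry.** Take normal samples with $n_i=p$ and $\boldsymbol\Sigma_i=\mathbf I+\mathbf J$. One eigenvalue dominates, and the pairwise statistics converge jointly under equal means to $\{(z_i-z_j)^2/2-1\}/\sqrt2$, with $z_i$ independent standard normal. The maximum of these limits grows like $\log g$, whereas $t_\alpha(\mathcal P)=O(\sqrt{\log g})$. So Assumption 2 cannot be dropped. This model satisfies the assumptions of Ahmad (2019a, Theorem 13), so the normal limit stated there also needs a condition of this kind.

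## 5 Discussion and remarks

Under Assumptions 1–3, simultaneous inference in the Behrens–Fisher problem can be based on tables indexed only by $g$ and $\alpha$. The pairwise table is sharp, and the table for all linear combinations is within 5% of sharp. The inequalities behind them, Theorems 5 and 8, hold for every finite $g$, with $g\ge3$ for pairs. Their application to data is asymptotic with $g$ fixed, and we have not studied its small-sample accuracy.

We expect that the factor $\sqrt{11/10}$ can be replaced by 1, but have not proved this. Dependent samples and spiked covariance matrices are not covered.

## A Some auxiliary results

### A.1 Cited results

**Lemma 12** (Slepian 1962; Plackett 1954) *Let $(\xi_e)$ and $(\xi_e^*)$ be centred Gaussian vectors with the same variances, such that $\operatorname{Cov}(\xi_e,\xi_f)\ge\operatorname{Cov}(\xi_e^*,\xi_f^*)$ for all $e,f$. Then $P(\max_e\xi_e\le t)\ge P(\max_e\xi_e^*\le t)$. The inequality is strict if the covariance matrices differ and that of $(\xi^*_e)$ is nonsingular.*

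Strictness follows from Plackett's formula. At a nonsingular covariance matrix, the derivative of the probability with respect to each off-diagonal entry is positive.

**Lemma 13** (de Jong 1987, Proposition 3.2) *Let $S=\sum_{k<l}h_{kl}$, where $h_{kl}=h_{lk}$ is a function of the $k$th and $l$th of a set of independent variables, with conditional mean zero given either one. Suppose that the following sums over distinct indices are all $o\{[\operatorname{Var}(S)]^2\}$:*

$$\sum Eh_{kl}^4,\qquad\sum Eh_{kl}^2h_{km}^2,\qquad\sum|Eh_{kl}h_{lm}h_{mr}h_{rk}| .$$

*Then $S/\sqrt{\operatorname{Var}(S)}$ converges in distribution to $N(0,1)$.*

### A.2 Two facts on Gaussian probabilities

**Lemma 14** *Let $\mathbf X$ and $\mathbf N$ be independent centred Gaussian vectors and $\mathcal K$ a closed convex set. If $P(\mathbf X+\mathbf N\in\mathcal K)>1/2$, then $P(\mathbf X\in\mathcal K)\ge P(\mathbf X+\mathbf N\in\mathcal K)$.*

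*Proof* We may assume that $\mathcal K$ is not the whole space. Suppose first that $\mathbf X$ is nonsingular and $\mathcal K$ has interior points. By Ehrhard's (1983) inequality, $u(\mathbf x)=\Phi^{-1}\{P(\mathbf X+\mathbf x\in\mathcal K)\}$ is a finite concave function. If $\mathbf b$ is a supergradient at $\mathbf 0$, then

$$P(\mathbf X+\mathbf N\in\mathcal K)\le E\,\Phi\{u(\mathbf 0)+\mathbf b'\mathbf N\}=\Phi\Big(\frac{u(\mathbf 0)}{\sqrt{1+\operatorname{Var}(\mathbf b'\mathbf N)}}\Big).$$

The hypothesis forces $u(\mathbf 0)>0$, so the right side is at most $\Phi\{u(\mathbf 0)\}$.

In general, apply this to the closed $\delta$-neighbourhood of $\mathcal K$ and to $\mathbf X$ plus independent $N(\mathbf 0,\varepsilon\mathbf I)$ noise. Let $\varepsilon\to0$, using the portmanteau theorem, and then let $\delta\to0$. ∎

**Lemma 15** *Let $\xi_e(\tau)=\mathbf b_e(\tau)'\mathbf N$ for finitely many $e$, where $\mathbf N$ is standard normal and the $\mathbf b_e(\tau)$ are continuously differentiable, pairwise non-parallel unit vectors. Then $P\{\max_e\xi_e(\tau)\le t\}$ is locally absolutely continuous in $\tau$, with derivative*

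$$-\phi(t)\sum_eE\Big[\dot\xi_e\prod_{f\ne e}1(\xi_f\le t)\,\Big|\,\xi_e=t\Big].$$

*Proof* Replace each indicator by $\Phi\{(t-\xi_e)/\varepsilon\}$. The derivative of the smoothed probability is

$$-\sum_e\int\phi(x)\phi(t-\varepsilon x)\,E\Big[\dot\xi_e\prod_{f\ne e}\Phi\Big(\frac{t-\xi_f}{\varepsilon}\Big)\Big|\,\xi_e=t-\varepsilon x\Big]dx .$$

Since $\|\mathbf b_e\|=1$, the variable $\dot\xi_e$ is independent of $\xi_e$. The expression is therefore bounded by $\sum_eE|\dot\xi_e|$. Given $\xi_e$, every other $\xi_f$ is nondegenerate, so the expression converges to the stated one as $\varepsilon\to0$. Integrate in $\tau$ and use dominated convergence. ∎

## B Main proofs

### B.1 Proof of Theorem 4

Let $\mathbf Y$ and $\mathbf Y^*$ be independent centred observations from populations $i$ and $j$, possibly with $i=j$. Assumption 1 gives

$$E(\mathbf Y'\mathbf Y^*)^4\le\gamma E(\mathbf Y'\boldsymbol\Sigma_j\mathbf Y)^2\le\gamma^2[\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)]^2. \tag{4}$$

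For the second step, write $\mathbf Y'\boldsymbol\Sigma_j\mathbf Y$ as a sum of squared linear forms and use Minkowski's inequality.

Each $\widehat a_{ij}$ is an unbiased U-statistic of order 4 or $(2,2)$. By (4), its kernel has second moment $O(a_{ij}^2)$. Hence $\operatorname{Var}(\widehat a_{ij})=O(a_{ij}^2/\min_ln_l)$, and

$$(\widehat a_{ij}-a_{ij})/(v_iv_j)\to0\quad\text{in probability}. \tag{5}$$

Put $\boldsymbol\Gamma_i=\boldsymbol\Sigma_i/(n_iv_i)$ and

$$\widetilde U_{ij}=\frac{U_{ij}}{\sqrt{2v_iv_j}},\qquad\widetilde a_{ij}=\frac{a_{ij}}{v_iv_j}=\operatorname{tr}(\boldsymbol\Gamma_i\boldsymbol\Gamma_j)\in[0,1].$$

In these coordinates, $\mathbf c$ is replaced by the unit vector proportional to $(c_i\sqrt{v_i})_i$. Let $\widetilde{\mathcal C}$ be the closure of the transformed family. By compactness, it suffices to treat subsequences along which $\widetilde{\mathbf A}\to\mathbf A_0$ and $\widetilde{\mathcal C}\to\mathcal C_0$ in the Hausdorff metric.

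The distinct entries of $\widetilde{\mathbf U}$ are uncorrelated. Their variances are $n_i/(n_i-1)$ on the diagonal and $\widetilde a_{ij}/2$ off it. Number all observations consecutively, and let $i(k)$ be the group of observation $k$. A fixed linear combination of the entries is then $\sum_{k<l}h_{kl}$, where

$$h_{kl}=b_{kl}\widetilde{\mathbf Y}_k'\widetilde{\mathbf Y}_l,\qquad\operatorname{Cov}(\widetilde{\mathbf Y}_k)=\boldsymbol\Gamma_{i(k)}/n_{i(k)},$$

the $\widetilde{\mathbf Y}_k$ are rescaled centred observations, and the $b_{kl}$ are bounded.

By (4), $Eh_{kl}^4=O(n_{i(k)}^{-2}n_{i(l)}^{-2})$. With the Cauchy–Schwarz inequality, this shows that the first two sums in Lemma 13 are $O(1/\min_in_i)$. The third is at most a constant times $\max|\operatorname{tr}(\boldsymbol\Gamma_i\boldsymbol\Gamma_j\boldsymbol\Gamma_{i'}\boldsymbol\Gamma_{j'})|$. By Hölder's inequality for Schatten norms, this is at most $\max_i\operatorname{tr}(\boldsymbol\Gamma_i^4)$, which tends to zero.

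So the combination is asymptotically normal if its limiting variance is positive. Otherwise it tends to zero in probability. Thus $\widetilde{\mathbf U}$ converges in distribution to the Gaussian matrix $\mathbf W$ with profile $\mathbf A_0$.

On the unit sphere, $\sum\widetilde a_{ij}c_i^2c_j^2\ge\sum c_i^4\ge1/g$. Hence (5) gives $\widehat\sigma(\mathbf c)/\sigma(\mathbf c)\to1$ in probability, uniformly in $\mathbf c$. The same lower bound shows that the supremum is jointly continuous in the matrix, the profile and the family. Both suprema in the theorem therefore converge in distribution to $M(\mathcal C_0;\mathbf A_0)$.

When the profile has unit diagonal, $\operatorname{tr}(\mathbf W)$ is nondegenerate and independent of the traceless part of $\mathbf W$. Given that part, the supremum is strictly increasing in $\operatorname{tr}(\mathbf W)$, so it has no atoms. Pólya's theorem now gives uniformity in $t$. The argument for the second standardization is identical. ∎

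### B.2 Proof of Theorem 5

For $\mathbf c$ with $\sigma(\mathbf c)=1$, define the unit vector $\mathbf x(\mathbf c)$ by

$$x_i(\mathbf c)=c_i\Big(\sum_ja_{ij}c_j^2\Big)^{1/2}.$$

This map and part (i) below come from van Handel (2017), who used them to bound expected spectral norms. Part (ii) is what permits a comparison with the GOE itself.

**Lemma 16** *Let $\mathbf A\in\mathcal A$ and $\sigma(\mathbf c)=\sigma(\mathbf d)=1$. Put $\rho=\mathbf x(\mathbf c)'\mathbf x(\mathbf d)$ and $r^2=\sum_{i,j}a_{ij}c_id_ic_jd_j$, with $r\ge0$. Then*

$$\text{(i)}\quad 2|\rho|\le1+r^2,\qquad\qquad\text{(ii)}\quad11\rho^2\le1+10r^2 .$$

*Proof* By (3), $r^2$ is a correlation, so $r\le1$. Replacing $\mathbf d$ by $-\mathbf d$ if necessary, assume $\rho\ge0$. Discard the indices with $c_i=d_i=0$, and set

$$w_i=\frac{c_i^2+d_i^2}2,\qquad f_i=\frac{c_id_i}{w_i},\qquad h_i=\frac{c_i^2-d_i^2}{2w_i},\qquad m_i=\sum_ja_{ij}w_j>0 .$$

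Operations on these vectors are coordinatewise. We have $f^2+h^2=1$, $c^2=w(1+h)$ and $d^2=w(1-h)$. Define

$$\langle k\rangle=\sum_iw_im_ik_i,\qquad(Kk)_i=\frac1{m_i}\sum_ja_{ij}w_jk_j,$$

$$[k,l]=\sum_{i,j}a_{ij}w_iw_jk_il_j=\langle k\,Kl\rangle .$$

The matrix $K$ is stochastic because $a_{ij}\ge0$. The form $[\cdot,\cdot]$ is positive semidefinite because $\mathbf A$ is.

Put $\nu=[h,h]$. From $[1+h,1+h]=[1-h,1-h]=1$ we get $[1,1]=\langle1\rangle=1-\nu$. Let $\beta=Kh$ and $z=\sqrt{1-\beta^2}$. Since $\mathbf Ac^2=m(1+\beta)$ and $\mathbf Ad^2=m(1-\beta)$,

$$\rho=\langle fz\rangle,\qquad r^2=[f,f].$$

Jensen's inequality gives $(K|f|)^2+(Kh)^2\le1$, that is,

$$K|f|\le z. \tag{6}$$

*Step 1.* By (6) and $|f|\le1$,

$$\begin{aligned}1-\nu-r^2&=[1-f,1+f]=\langle(1-f)(1+Kf)\rangle\\&\le\langle(1-f)(1+z)+(1+f)(1-z)\rangle=2(1-\nu)-2\rho .\end{aligned}$$

Thus

$$\nu\le1+r^2-2\rho, \tag{7}$$

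which implies (i).

*Step 2.* Let $f_-=\max(-f,0)$ and $\delta=\langle f_-(1-z)\rangle$. By the Cauchy–Schwarz inequality,

$$\rho=[f,1]-\langle f(1-z)\rangle\le r\sqrt{1-\nu}+\delta\le r(1-\nu/2)+\delta .$$

To bound $\delta$, put $\chi=\beta/(1+z)$ and $k=f_-\chi$. Then $\chi\beta=1-z$ and $\chi^2=(1-z)/(1+z)$. In particular, $[k,h]=\langle k\beta\rangle=\delta$. Using $\chi_i\chi_j\le(\chi_i^2+\chi_j^2)/2$ and then (6),

$$[k,k]\le\langle f_-\chi^2Kf_-\rangle\le\Big\langle f_-(1-z)\frac z{1+z}\Big\rangle\le\frac\delta2 .$$

Hence $\delta^2\le[k,k][h,h]\le\delta\nu/2$, so $\delta\le\nu/2$. Therefore

$$\rho\le r+\nu(1-r)/2. \tag{8}$$

*Step 3.* If $\rho\le r$, then (ii) is immediate. Otherwise put $\Delta=\rho-r>0$ and $s=1-r\in[0,1]$. Inequality (7) reads $\nu\le s^2-2\Delta$. Substituting it in (8) gives

$$\Delta\le\frac{s^3}{2(1+s)}\le\frac s4 .$$

It follows that

$$\rho^2-r^2=\Delta(2r+\Delta)\le\frac{s^3(8-7s)}{8(1+s)} .$$

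The right side is at most $s(2-s)/11=(1-r^2)/11$, provided that

$$77s^3-96s^2+8s+16=(5s-4)^2(3s+1)+s^2(2s-1)\ge0 .$$

For $s\ge1/2$, both terms are nonnegative. For $s<1/2$, the first exceeds 2 and the second is at least $-1/4$. This proves (ii). ∎

We now prove the theorem. As $\xi$ is homogeneous of degree zero and $\mathcal C$ is scale-free, we may restrict to $\mathbf c\in\mathcal C$ with $\sigma(\mathbf c)=1$. The vector $\mathbf x(\mathbf c)$ has the same support and signs as $\mathbf c$, so it also lies in $\mathcal C$.

Let $\zeta\sim N(0,1)$ be independent of $\mathbf W$, and compare the processes

$$\xi(\mathbf c)+\zeta/\sqrt{10}\qquad\text{and}\qquad\sqrt{11/10}\;\mathbf x(\mathbf c)'\mathbf G\,\mathbf x(\mathbf c).$$

Both have variance $11/10$. By (3), their covariances are $r^2+1/10$ and $11\rho^2/10$. Lemma 16(ii) says that the first is at least the second. Apply Lemma 12 to finite sets increasing to a countable dense subset of the index set. By continuity of the paths,

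$$P\big\{M(\mathcal C;\mathbf A)+\zeta/\sqrt{10}\le\sqrt{11/10}\,t_\alpha(\mathcal C)\big\}\ge P\{M(\mathcal C;\mathbf J)\le t_\alpha(\mathcal C)\}=1-\alpha .$$

The event on the left is a closed convex set in $(\mathbf W,\zeta)$, and $1-\alpha>1/2$. Lemma 14, with $\mathbf X=(\mathbf W,0)$ and $\mathbf N=(\mathbf 0,\zeta)$, removes $\zeta$. This proves the first assertion.

If $\mathbf A$ has rank one, then $\mathbf A=\mathbf v\mathbf v'$. With $\mathbf V=\operatorname{diag}(v_i)$, we may take $\mathbf W=\mathbf V^{1/2}\mathbf G\mathbf V^{1/2}$, and $\sigma(\mathbf c)=\mathbf c'\mathbf V\mathbf c$. Since $\mathbf V^{1/2}\mathcal C=\mathcal C$, the variable $M(\mathcal C;\mathbf A)$ has the law of $M(\mathcal C;\mathbf J)$. ∎

### B.3 Proof of Theorem 8

Write $\xi_{ij}=\xi(\mathbf e_i-\mathbf e_j)$ and $\sigma_{ij}^2=v_i^2+v_j^2+2a_{ij}$. By (3), statistics of disjoint pairs are uncorrelated, and

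$$\operatorname{Cov}(\xi_{ij},\xi_{il})=\frac{v_i^2}{\sigma_{ij}\sigma_{il}}\qquad(j\ne l).$$

Since $0\le a_{ij}\le v_iv_j$, Lemma 12 gives

$$F(t;\mathbf v\mathbf v')\le F(t;\mathbf A)\le F(t;\mathbf V^2),\qquad\mathbf V=\operatorname{diag}(v_i). \tag{9}$$

Under the profile $\mathbf v\mathbf v'$, each $\xi_{ij}$ contains its own independent term $W_{ij}$, so the covariance matrix is nonsingular. As $g\ge3$, the first inequality in (9) is strict unless $\mathbf A=\mathbf v\mathbf v'$.

We treat the two extreme profiles by one method. In both cases, $\xi_{ij}$ is a linear function of $\mathbf G$ whose coefficients depend on $\mathbf v$ only through $v_i/v_j$. Let $B_{ij}$ be the event that all the other pairwise statistics are at most $t$, and put

$$H_{ij}=-\phi(t)\,E\Big[v_i\frac{\partial\xi_{ij}}{\partial v_i}\,1(B_{ij})\,\Big|\,\xi_{ij}=t\Big]=-H_{ji}.$$

Along the path $v_i(\tau)=v_i^\tau$, Lemma 15 gives

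$$\frac{dF}{d\tau}=\sum_{i<j}(\log v_i-\log v_j)\,H_{ij}(\mathbf v(\tau)). \tag{10}$$

It remains to find the sign of $H_{ij}$ when $v_i>v_j$.

*Part (i).* Take $\mathbf W=\mathbf V^{1/2}\mathbf G\mathbf V^{1/2}$, and put

$$s=\frac{v_i}{v_i+v_j}>\frac12,\qquad\mathbf u=\mathbf e_i-\mathbf e_j,\qquad\mathbf e_0=(1-s)\mathbf e_i+s\mathbf e_j .$$

Direct differentiation gives

$$v_i\frac{\partial\xi_{ij}}{\partial v_i}=\frac{W_{ii}-W_{ij}-s\,\mathbf u'\mathbf W\mathbf u}{v_i+v_j}=\frac{\zeta_0}{v_i+v_j},\qquad\zeta_0=\mathbf u'\mathbf W\mathbf e_0 .$$

The vectors $\mathbf u$, $\mathbf e_0$ and $\mathbf e_l$, $l\ne i,j$, are orthogonal for the inner product defined by $\mathbf V$. By the orthogonal invariance of $\mathbf G$, the distinct entries of $\mathbf W$ in this basis are independent centred normal variables. In particular, the following are mutually independent:

- $\xi_{ij}$;
- $\zeta_0$;
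- each $\zeta_l=\mathbf u'\mathbf W\mathbf e_l$, $l\ne i,j$;
- the restriction $\mathbf W^*$ of the quadratic form $\mathbf W$ to the span of $\mathbf e_0$ and these $\mathbf e_l$.

Condition on $\xi_{ij}=t$ and on $\mathbf W^*$. The constraints involving neither $i$ nor $j$ are then fixed, as are the numbers

$$D_l=(\mathbf e_l-\mathbf e_0)'(t\mathbf V-\mathbf W)(\mathbf e_l-\mathbf e_0).$$

We have $\mathbf u'(t\mathbf V-\mathbf W)\mathbf u=0$, $\mathbf e_i=\mathbf e_0+s\mathbf u$ and $\mathbf e_j=\mathbf e_0-(1-s)\mathbf u$. The constraints $\xi_{il}\le t$ and $\xi_{jl}\le t$ therefore become

$$-\frac{D_l}{2s}\le\zeta_l-\zeta_0\le\frac{D_l}{2(1-s)} . \tag{11}$$

Only configurations in which the fixed constraints hold and all $D_l>0$ contribute. They have positive probability, since the restriction of $t\mathbf V-\mathbf W$ is positive definite with positive probability.

For such a configuration, each interval in (11) has a positive midpoint, because $s>1/2$. Let $q_l(z)$ be the probability of (11) given $\zeta_0=z$. The centred normal measure of an interval of fixed length decreases strictly as its midpoint moves away from zero. Hence $0<q_l(z)<q_l(-z)$ for $z>0$. Since $\zeta_0$ is symmetric and at least one index $l$ exists,

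$$E\Big[\zeta_0\prod_lq_l(\zeta_0)\Big]<0 .$$

Thus $H_{ij}>0$. Integrating (10) over $0\le\tau\le1$ gives $F(t;\mathbf v\mathbf v')\ge F(t;\mathbf J)$, strictly unless all $v_i$ are equal. Together with (9), this proves (i).

*Part (ii).* Take $\mathbf W$ diagonal, with $W_{ii}=v_iG_{ii}$. Now $\sigma_{ij}^2=v_i^2+v_j^2$ and $\xi_{ij}=(W_{ii}+W_{jj})/\sigma_{ij}$. Put

$$s=v_i^2/\sigma_{ij}^2,\qquad y=(1-s)W_{ii}-sW_{jj}.$$

Then $v_i\,\partial\xi_{ij}/\partial v_i=y/\sigma_{ij}$, and $y$ is independent of $\xi_{ij}$ and of the other diagonal entries.

Given $\xi_{ij}=t$, we have $W_{ii}=st\sigma_{ij}+y$ and $W_{jj}=(1-s)t\sigma_{ij}-y$. The two constraints linking $l$ to $i$ and $j$ combine into

$$W_{ll}\le\frac t2(\sigma_{il}+\sigma_{jl}-\sigma_{ij})-|y-y_l|,$$

where

$$y_l=\frac t2(v_i^2-v_j^2)\Big(\frac1{\sigma_{il}+\sigma_{jl}}-\frac1{\sigma_{ij}}\Big).$$

Since $\sigma_{il}+\sigma_{jl}>\sigma_{ij}$, every $y_l\le0$ when $t\ge0$ and $v_i>v_j$. So if $B_{ij}$ holds at some $y>0$, it also holds at $-y$. Hence $H_{ij}\ge0$, and $F$ is nondecreasing in $\tau$ by (10).

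Suppose that the $v_i$ are distinct. As $\tau\to\infty$, $\xi_{ij}\to G_{ii}$ whenever $v_i>v_j$, so $F\to\Phi(t)^{g-1}$. Thus $F(t;\mathbf V^2)\le\Phi(t)^{g-1}$, and the bound is approached. Ties follow by continuity, and (9) completes the proof. ∎

### B.4 Proof of Theorem 11

Let $\mathbf N$ be a symmetric matrix, independent of $\mathbf W$, with zero diagonal and independent $N\{0,(v_iv_j-a_{ij})/2\}$ entries above it. Then $\mathbf W+\mathbf N$ has the law of $\mathbf V^{1/2}\mathbf G\mathbf V^{1/2}$. The set

$$\mathcal K=\{\mathbf S:\mathbf c'\mathbf S\mathbf c\le\ell_{g-1,\alpha}\,\mathbf c'\mathbf V\mathbf c\ \text{for all contrasts }\mathbf c\}$$

is closed and convex. The compression of $\mathbf G$ to any subspace of dimension $g-1$ is a GOE matrix of that order. Hence $P(\mathbf W+\mathbf N\in\mathcal K)=1-\alpha>1/2$.

Lemma 14 gives $P(\mathbf W\in\mathcal K)\ge1-\alpha$. For proportional covariances, $\mathbf N=\mathbf 0$ and equality holds. Theorem 4 transfers both statements to $\widetilde Z$. ∎
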